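\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em,itemsep=1mm,topsep=1mm}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A characterization of efficient vanishing step sizes\\ for averaged stochastic approximation with Markovian noise}
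\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the step sizes $\ep_k$ for which the Polyak--Ruppert average is efficient, that is, asymptotically normal with the Polyak--Juditsky covariance. The step sizes are deterministic, nonnegative and tend to zero, and are otherwise arbitrary. The recursion is Lipschitz, globally stable and smooth in mean at its root. It is driven by a uniformly ergodic Markov chain, and its coefficients have bounded conditional second moments. For each of four classes of problems (linear or nonlinear, with independent or Markovian data) we give a necessary and sufficient condition for efficiency throughout the class. We also prove a converse to the Polyak--Juditsky theorem. Suppose that $\sqrt k\,\ep_k\to0$ and $\sum_{n<k\le2n}\ep_k\to\infty$. If averaging is efficient for a single problem whose noise has a nonsingular spectral density, then $\ep_k/\gamma_k\to1$ in Ces\`aro mean square for some sequence $\gamma_k$ satisfying the regularity condition of Polyak and Juditsky. In the same range, each step-size sequence has a critical curvature. For problems with such noise and a symmetric mean Jacobian, efficiency holds when the smallest eigenvalue is above this value and fails when it is below.
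\end{abstract}

\noindent\textbf{MSC:} Primary 62L20, 60F05; secondary 60J05.\\
\textbf{Keywords:} stochastic approximation, Polyak--Ruppert averaging, step size, Markov chain, asymptotic efficiency.

\section{Introduction}\label{sec:intro}

Stochastic approximation solves an equation whose left-hand side can be observed only with noise. It goes back to \citet{RM} and underlies stochastic gradient descent and temporal difference learning. Given observations $X_1,X_2,\dots$ with long-run distribution $\pi$, it seeks the root $\theta^*$ of $f(\theta)=\int F(\theta,x)\,\pi(dx)$ through the recursion
\begin{equation}\label{eq:sa}
\theta_k=\theta_{k-1}-\ep_kF(\theta_{k-1},X_k),\qquad k\ge1 .
\end{equation}
The user chooses the step sizes $\ep_k$. \citet{Ruppert}, \citet{Polyak} and \citet{PJ} found that, for a wide range of choices, the average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ satisfies
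\begin{equation}\label{eq:clt}
\sqrt n\,(\bar\theta_n-\theta^*)\Longrightarrow N(0,\Sigma),\qquad \Sigma=\bar A^{-1}\Gamma\bar A^{-\top}.
\end{equation}
Here $\bar A$ is the Jacobian of $f$ at $\theta^*$, and $\Gamma$ is the long-run covariance of $F(\theta^*,X_k)$. We call the step sizes \emph{efficient} for a problem when \eqref{eq:clt} holds.

The vanishing step sizes admitted by \citet{PJ} are those with $(\gamma_k-\gamma_{k+1})/\gamma_k=o(\gamma_k)$. Equivalently,
\begin{equation}\label{eq:regular}
\gamma_k>0,\qquad \gamma_k\to0,\qquad \frac1{\gamma_k}-\frac1{\gamma_{k-1}}\to0 .
\end{equation}
We call such sequences \emph{regular}. For nonlinear problems they add a condition of the type $\sum_k\gamma_kk^{-1/2}<\infty$. Extensions to dependent data, such as those of \citet{KY93} and \citet{Fort}, also control the relative increments of the step sizes. All these conditions are sufficient ones. Condition \eqref{eq:regular} fails for common schedules such as step decay and warm restarts \citep{Ge,LH}.

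Recent work has measured the error in \eqref{eq:clt} for $\ep_k\propto k^{-\alpha}$. \citet{BMNS} obtained the sharp order $n^{\alpha-1}$ for linear recursions with bounded independent data. For nonlinear Markovian recursions, \citet{ZX} obtained the sharp order $n^{\alpha-1}+n^{1/2-\alpha}$ in Wasserstein distance. \citet{WZW} allowed general averaging weights with polynomial steps, and \citet{BLW} studied tail averages under a schedule that decays to zero at a fixed horizon.

Our starting point is the paper of \citet{CQZ} on scalar linear recursions with Markovian noise and polynomial steps. They write the average as a sum of the noise with deterministic weights $q_{k,n}$, plus a bias proportional to $n^{-1}\sum_kq_{k,n}\ep_k$, plus a remainder. They then prove a Berry--Esseen bound of order $n^{-\alpha/2}$ for the bias-corrected statistic. In their description the step sizes act only through the weights and the bias. This suggests that one can decide exactly which step sizes are efficient, and in particular whether \eqref{eq:regular} is more than a convenience of proof.

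We answer this question for deterministic sequences $\ep_k\ge0$ that tend to zero, under the stability and ergodicity assumptions of Section~\ref{sec:main}. The answer is stated in terms of an auxiliary positive sequence $r_k$ that takes over the role of $1/\ep_k$. The step sizes are efficient for all linear problems with independent data if and only if $r_k$ can be chosen so that
\[
\liminf_{k\to\infty}\,(r_{k-1}-r_k+a\ep_kr_k)>0\quad\text{for every }a>0,
\qquad
\frac1n\sum_{k=1}^n(\ep_kr_k-1)^2\to0 .
\]
Markov dependence adds one further condition, and nonlinearity adds another. Both are again necessary and sufficient (Theorem~\ref{thm:main}).

We then consider one problem at a time, in the range $\sqrt k\,\ep_k\to0$, $\sum_{n<k\le2n}\ep_k\to\infty$. Efficiency for any single problem with nonsingular noise spectrum forces $\ep_k$ to be close, in relative mean square, to a regular sequence (Theorem~\ref{thm:single}). Other averaging weights do not avoid this conclusion, provided that they must work for two scalar Gaussian problems with different slopes (Theorem~\ref{thm:weights}). To our knowledge, no necessary and sufficient condition on general step sizes, and no converse of this kind, was previously available.

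The criteria can be evaluated in examples. Every nonincreasing sequence between $k^{-\beta}$ and $k^{-\alpha}$, where $1/2<\alpha\le\beta<1$, is efficient for all problems if $2\beta<1+\alpha$. This fails for every other pair $(\alpha,\beta)$. A positive cyclic modulation of $k^{-\alpha}$ with polynomially growing cycles is efficient exactly when the cycle length is of larger order than $k^\alpha$. Our results concern the limit law, and we do not study rates of convergence.

The proofs never take differences of consecutive step sizes. For the probabilistic estimates we use time-dependent correctors, as in the perturbed test function method described by \citet{KY}. The sequence $r_k$ is built from exponential sums of the step sizes, and it is made regular by a one-dimensional Lipschitz truncation in the spirit of \citet{AF}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. The auxiliary lemmas are proved in the appendices.

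\section{Main results}\label{sec:main}

A \emph{schedule} is a deterministic sequence $(\ep_k)_{k\ge1}$ with $\ep_k\ge0$ and $\ep_k\to0$. Put $\tau_0=0$ and $\tau_k=\ep_1+\dots+\ep_k$. Let $(X_k)_{k\ge0}$ be a Markov chain on a standard Borel space $S$, with kernel $P$, invariant distribution $\pi$ and arbitrary initial distribution $\nu$. The initial value $\theta_0\in\R^d$ is deterministic. We write $|\cdot|$ for the Euclidean and Frobenius norms. A matrix is \emph{positive stable} if all its eigenvalues have positive real part. The constants $c,C>0$ may depend on the problem, the schedule and fixed parameters, but not on time indices.

\begin{assumption}\label{ass:chain}
There is $\rho\in(0,1)$ such that $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C\rho^t$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:F}
The function $F:\R^d\times S\to\R^d$ is measurable and satisfies the following conditions.
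\begin{enumerate}
\item There is a function $L$ with $\sup_xP(L^2)(x)<\infty$ such that
\[
|F(\theta^*,x)|\le L(x),\qquad |F(\theta,x)-F(\theta',x)|\le L(x)|\theta-\theta'| .
\]
\item There is a positive stable matrix $\bar A$ such that $|f(\theta^*+z)-\bar Az|\le C|z|^2$ for all $z$.
\item There is a function $V$ with Lipschitz gradient such that, for all $z$,
\[
c|z|^2\le V(z)\le C|z|^2,\qquad \nabla V(z)\cdot f(\theta^*+z)\ge c|z|^2 .
\]
\end{enumerate}
\end{assumption}

A \emph{problem} is a choice of $d$, $S$, $P$, $\nu$, $F$ and $\theta_0$ satisfying both assumptions. It is \emph{linear} if $F(\theta,x)=A(x)\theta-b(x)$. It has \emph{independent data} if $P(x,\cdot)=\pi$ for all $x$.

\begin{remark}
If $F$ is linear and $\int A\,d\pi$ is positive stable, then (ii) is immediate and (iii) follows from the Lyapunov equation. The models of \citet{CQZ} are linear problems in our sense. Their Lemma~A.1 gives Assumption~\ref{ass:chain}, and their condition $P(x,\cdot)\le K\pi$ reduces (i) to a second moment under $\pi$.
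\end{remark}

Let $\delta(x)=F(\theta^*,x)$. With expectations taken for the stationary two-sided chain, put
\[
\Gamma(\omega)=\sum_{t\in\mathbb Z}e^{-\mathrm it\omega}\,\E\big[\delta(X_t)\delta(X_0)^\top\big],\qquad \Gamma=\Gamma(0).
\]
The problem is \emph{nondegenerate} if $\Gamma(\omega)$ is nonsingular for every $\omega\in\R$. For independent data this just means that $\Gamma$ is nonsingular.

We call a positive sequence $(r_k)_{k\ge1}$ a \emph{relaxation sequence} for the schedule if
\begin{gather}
\liminf_{k\to\infty}\,(r_{k-1}-r_k+a\ep_kr_k)>0\quad\text{for every }a>0,\label{eq:R1}\\
\sum_{k=1}^n(\ep_kr_k-1)^2=o(n).\label{eq:R2}
\end{gather}
To describe the two sources of bias, put $m_0=u_0=0$ and
\[
m_k(\varrho)=\sum_{i=1}^k\varrho^{k-i}\ep_i,\qquad u_k(a)=\sum_{i=1}^k\ep_i^2e^{-a(\tau_k-\tau_i)} .
\]
The corresponding conditions are
\begin{align}
\sum_{k=1}^n\ep_kr_k\,m_{k-1}(\varrho)&=o(\sqrt n)\quad\text{for every }\varrho\in(0,1),\label{eq:M}\\
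\sum_{k=1}^n\ep_kr_k\,u_{k-1}(a)&=o(\sqrt n)\quad\text{for every }a>0.\label{eq:N}
\end{align}

\begin{theorem}\label{thm:main}
A schedule is efficient
\begin{enumerate}
\item for all linear problems with independent data if and only if it has a relaxation sequence;
\item for all linear problems if and only if it has a relaxation sequence satisfying \eqref{eq:M};
\item for all problems with independent data if and only if it has a relaxation sequence satisfying \eqref{eq:N};
\item for all problems if and only if it has a relaxation sequence satisfying \eqref{eq:M} and \eqref{eq:N}.
\end{enumerate}
In each case the condition is already necessary for the problems with $d=1$. When it holds, every problem in the class satisfies
\begin{equation}\label{eq:linear}
\E\Big|\sqrt n\,(\bar\theta_n-\theta^*)+\frac1{\sqrt n}\sum_{k=1}^n\bar A^{-1}\delta(X_k)\Big|\to0 .
\end{equation}
\end{theorem}

\begin{remark}
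A regular schedule has the relaxation sequence $r_k=1/\ep_k$. For any relaxation sequence, both \eqref{eq:M} and \eqref{eq:N} follow from
\[
\sum_{k=1}^n\ep_k^2r_k=o(\sqrt n),
\]
which for $r_k=1/\ep_k$ is the familiar condition $\tau_n=o(\sqrt n)$. Indeed, \eqref{eq:R1} gives $r_k\le C_ar_ie^{a(\tau_k-\tau_i)}$ for $i\le k$ and every $a>0$. Now sum over $k$ first in \eqref{eq:N}, and use $2\ep_i\ep_k\le\ep_i^2+\ep_k^2$ in \eqref{eq:M}.
\end{remark}

We next fix a single problem. For $a>0$ and $k\le n\le\infty$ define
\[
Q_{k,n}(a)=\ep_k\sum_{j=k}^ne^{-a(\tau_j-\tau_k)} .
\]
The \emph{critical curvature} of the schedule is
\begin{equation}\label{eq:astar}
a_*=\inf\Big\{a>0:\ \sum_{k=1}^n\big(aQ_{k,n}(a)-1\big)^2=o(n)\Big\},\qquad \inf\emptyset=\infty .
\end{equation}
The schedule is \emph{nearly regular} if there is a sequence $(\gamma_k)$ satisfying \eqref{eq:regular} such that
\[
\frac1n\sum_{k=1}^n\Big(\frac{\ep_k}{\gamma_k}-1\Big)^2\to0 .
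\]

\begin{theorem}\label{thm:single}
Suppose that $\sqrt k\,\ep_k\to0$ and
\begin{equation}\label{eq:doubling}
\tau_{2n}-\tau_n\to\infty .
\end{equation}
\begin{enumerate}
\item The schedule is efficient for every problem in which all eigenvalues of $\bar A$ have real part larger than $a_*$.
\item If the schedule is efficient for one nondegenerate problem, then it is nearly regular, and no real eigenvalue of the matrix $\bar A$ of that problem is smaller than $a_*$.
\end{enumerate}
\end{theorem}

In this range, the theorem decides efficiency for every nondegenerate problem with symmetric $\bar A$, unless the smallest eigenvalue equals $a_*$.

\begin{remark}
By Lemma~\ref{lem:relax} below, Theorem~\ref{thm:main} can also be stated without $r_k$. A relaxation sequence exists if and only if $a_*=0$. In \eqref{eq:M} and \eqref{eq:N} one may then replace $\ep_kr_k$ by $Q_{k,n}(a')$ and require the estimates for every $a'>0$.
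\end{remark}

The next result allows arbitrary deterministic averaging weights, including tail averages, exponential averages and signed weights. It applies to every schedule.

\begin{theorem}\label{thm:weights}
Let $\hat\theta_n=n^{-1}\sum_{j=1}^nc_{j,n}\theta_j$, where the $c_{j,n}$ are real numbers. Consider the scalar problems $F(\theta,x)=a(\theta-1)-x$ with $\theta_0=0$ and independent standard normal data. If $\sqrt n\,(\hat\theta_n-1)\Rightarrow N(0,a^{-2})$ for two different values of $a>0$, with the same weights, then the schedule is nearly regular.
\end{theorem}

One value of $a$ would not suffice here, since the last iterate with $\ep_k=1/(ak)$ has the stated limit. We now specialize to two natural families.

\begin{corollary}\label{cor:comparable}
Suppose that $ck^{-\alpha}\le\ep_k\le Ck^{-\alpha}$ with $\alpha\in(1/2,1)$. Then efficiency for one nondegenerate problem, efficiency for all problems, and near regularity are equivalent.

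In particular, let $\ep_k=k^{-\alpha}\psi(k^\beta)$ with $\beta\in(0,1)$. Assume that $\psi$ is $1$-periodic, has bounded variation on $[0,1]$, satisfies $\inf\psi>0$, and is not almost everywhere constant. Then the three properties hold if and only if $\alpha+\beta<1$.
\end{corollary}

\begin{corollary}\label{cor:monotone}
A positive nonincreasing schedule is efficient for all problems if and only if $\sqrt n\,\ep_n\to0$ and
\begin{equation}\label{eq:mono}
\sum_{k=2}^n\Big(\frac1{\ep_k^2}-\frac1{\ep_{k-1}^2}\Big)u_{k-1}(a)=o(n)\quad\text{for every }a>0 .
\end{equation}
If also $\ep_k\le C\ep_{2k}$, then \eqref{eq:mono} is equivalent to $n\ep_n\to\infty$. If instead $ck^{-\beta}\le\ep_k\le Ck^{-\alpha}$ with $1/2<\alpha\le\beta<(1+\alpha)/2$, then both conditions hold.
\end{corollary}

The last restriction on $\beta$ is sharp, and every value of the critical curvature occurs.

\begin{proposition}\label{prop:example}
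If $1/2<\alpha<1$ and $(1+\alpha)/2\le\beta<1$, there is a nonincreasing schedule with $k^{-\beta}\le\ep_k\le k^{-\alpha}$ and $a_*=\infty$. For every $a_0\in(0,\infty)$ there is a nonincreasing schedule with $k^{-0.85}\le\ep_k\le k^{-0.6}$ and $a_*=a_0$.
\end{proposition}

The first of these schedules is monotone, satisfies $\sum\ep_k=\infty$ and $\sum\ep_k^2<\infty$, and lies between two schedules that are efficient for all problems. By Theorem~\ref{thm:single}, it is nevertheless inefficient for every nondegenerate scalar problem.

\section{Proofs of main results}\label{sec:proofs}

We begin with a decomposition of the average. We then state the auxiliary lemmas and deduce the results of Section~\ref{sec:main} from them.

\subsection{Main idea of the proof of Theorem~\ref{thm:main}}

For a positive stable matrix $B$, or a complex number $B$ with positive real part, let
\[
\Pi_{k,j}(B)=\prod_{l=k+1}^j(I-\ep_lB),\qquad q_{k,n}(B)=\ep_k\sum_{j=k}^n\Pi_{k,j}(B).
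\]
Write $q_k=q_{k,n}(\bar A)$, $s_n^2=\sum_{k=1}^n|q_k|^2$, $\Delta_k=\theta_k-\theta^*$ and $S_n=\sum_{k=1}^n\Delta_k$. The function
\[
g(z,x)=F(\theta^*+z,x)-f(\theta^*+z)-\delta(x)
\]
is centered under $\pi$ and vanishes at $z=0$. Unrolling \eqref{eq:sa} gives
\begin{equation}\label{eq:decomp}
S_n=\sum_{j=1}^n\Pi_{0,j}(\bar A)\Delta_0-T_n-\sum_{k=1}^nq_kg(\Delta_{k-1},X_k)-U_n',
\end{equation}
where
\[
T_n=\sum_{k=1}^nq_k\delta(X_k),\qquad U_n'=\sum_{k=1}^nq_k\{f(\theta_{k-1})-\bar A\Delta_{k-1}\}.
\]
The weights $q_k$ may oscillate, so we do not sum by parts. Instead we put them inside the corrector:
\[
w_k(z,x)=\sum_{j=k+1}^nq_j\,P^{j-k}g(z,\cdot)(x),\qquad
U_n=\sum_{k=1}^n\{w_k(\Delta_k,X_k)-w_k(\Delta_{k-1},X_k)\}.
\]
Since $w_{k-1}(z,\cdot)=P\{q_kg(z,\cdot)+w_k(z,\cdot)\}$, the variables
\[
\xi_k=q_kg(\Delta_{k-1},X_k)+w_k(\Delta_{k-1},X_k)-w_{k-1}(\Delta_{k-1},X_{k-1})
\]
are martingale differences for $\mathcal F_k=\sigma(X_0,\dots,X_k)$. As $w_n=0$,
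\begin{equation}\label{eq:corrector}
\sum_{k=1}^nq_kg(\Delta_{k-1},X_k)=w_0(\Delta_0,X_0)+\sum_{k=1}^n\xi_k+U_n .
\end{equation}

Three terms matter. The linear term $T_n$ has the correct limit when
\begin{equation}\label{eq:weights}
\sum_{k=1}^n|q_k-\bar A^{-1}|^2=o(n),
\end{equation}
and we show that this holds for all $\bar A$ exactly when a relaxation sequence exists. The term $U_n$ vanishes for independent data and is controlled by \eqref{eq:M}. The term $U_n'$ vanishes for linear problems and is controlled by \eqref{eq:N}. For necessity we use scalar problems in which no cancellation can occur in $U_n$ or in $U_n'$.

\subsection{Preliminary lemmas}

The first five lemmas are deterministic and are proved in Appendix~\ref{app:det}. The first collects bounds on the exponential kernel.

\begin{lemma}\label{lem:kernel}
Let $a>0$ and $s\ge0$.
\begin{enumerate}
\item The sums $\sum_{i\le j}\ep_ie^{-a(\tau_j-\tau_i)}$ (over $i$) and $\sum_{j\ge i}\ep_je^{-a(\tau_j-\tau_i)}$ (over $j$) are at most $C$. The first is at least $(1-e^{-a\tau_j})/a$. The second is at least $c$ if $\tau_n\to\infty$.
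\item If all eigenvalues of $B$ have real part larger than $a$, then $|\Pi_{k,j}(B)|\le Ce^{-a(\tau_j-\tau_k)}$ and $|q_{k,n}(B)|\le CQ_{k,n}(a)$. If $0<\lambda<a$, there is $k_0$ such that $q_{k,n}(\lambda)\ge Q_{k,n}(a)$ for $n\ge k\ge k_0$.
\item Under \eqref{eq:doubling}, for $1\le i\le j$,
\begin{equation}\label{eq:poly}
e^{-a(\tau_j-\tau_i)}\le C(i/j)^s,\qquad \sum_{l\ge i}e^{-a(\tau_l-\tau_i)}\le Ci .
\end{equation}
If moreover $y_i=O(i^{-s})$, then $\sum_{i\le j}\ep_iy_ie^{-a(\tau_j-\tau_i)}=O(j^{-s})$. The same holds with $o$ in place of $O$.
\end{enumerate}
\end{lemma}

The next lemma gives convergence of the weights in mean, for all matrices at once.

\begin{lemma}\label{lem:transfer}
Suppose that a nonnegative sequence $(r_k)$ satisfies
\[
\sum_{k=1}^n|\ep_kr_k-1|+\sum_{k=2}^n|r_k-r_{k-1}|=o(n),
\]
as $r_k=1/\gamma_k$ does for a nearly regular schedule. Then \eqref{eq:doubling} holds. Moreover, for every positive stable $B$ and every $a>0$,
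\[
\sum_{k=1}^n|q_{k,n}(B)-B^{-1}|=o(n),\qquad \sum_{k=1}^n|aQ_{k,n}(a)-1|=o(n).
\]
\end{lemma}

To pass from mean to mean square, we use the following implication for real arrays:
\begin{equation}\label{eq:upgrade}
\sum_{k=1}^n|x_{k,n}|=o(n),\quad |x_{k,n}|\le C(1+|y_{k,n}|),\quad \sum_{k=1}^ny_{k,n}^2=o(n)
\quad\Longrightarrow\quad \sum_{k=1}^nx_{k,n}^2=o(n).
\end{equation}
It holds because $x_{k,n}^2\le2C|x_{k,n}|+4C^2y_{k,n}^2$.

The following lemma produces the regular sequence in Theorems~\ref{thm:single} and~\ref{thm:weights}.

\begin{lemma}\label{lem:envelope}
A schedule is nearly regular if there is an array $r_{k,n}\ge0$ such that
\[
\sum_{k=1}^n(\ep_kr_{k,n}-1)^2+\sum_{k=2}^n|r_{k,n}-r_{k-1,n}|+r_{n,n}=o(n).
\]
\end{lemma}

The next two lemmas relate the weights, the critical curvature and relaxation sequences.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item If $\sum_{k\le n}|\lambda q_{k,n}(\lambda)-1|^2=o(n)$ for one $\lambda\in\mathbb C$ with positive real part, then the schedule is nearly regular. If this $\lambda$ is real, then also $a_*\le\lambda$.
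\item If $a_*<\infty$, then the schedule is nearly regular, and the estimate in \eqref{eq:astar} holds for every $a>a_*$. Moreover, \eqref{eq:weights} holds whenever all eigenvalues of $\bar A$ have real part larger than $a_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:relax}
\begin{enumerate}
\item If $(r_k)$ is a relaxation sequence, then $a_*=0$, and $Q_{k,\infty}(a)\le C_a\ep_kr_k$ for every $a>0$.
\item Suppose that $a_*=0$. Let $\mathcal Y$ be a countable, possibly empty, family of nonnegative sequences $y$ such that $\sum_{k\le n}Q_{k,n}(a)y_k=o(\sqrt n)$ for every $a>0$. Then there is a relaxation sequence with $\sum_{k\le n}\ep_kr_ky_k=o(\sqrt n)$ for every $y\in\mathcal Y$.
\end{enumerate}
\end{lemma}

The last two lemmas contain the probabilistic estimates and are proved in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:sums}
For deterministic matrices $c_1,\dots,c_n$,
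\[
\E\Big|\sum_{k=1}^nc_k\delta(X_k)\Big|^2\le C\sum_{k=1}^n|c_k|^2 .
\]
Suppose that $\nu=\pi$. Then the variables $|\sum_kc_k\delta(X_k)|^2$ with $n\ge1$ and $\sum_k|c_k|^2\le1$ are uniformly integrable. If the problem is also nondegenerate, then $\E|\sum_kc_k\delta(X_k)|^2\ge c\sum_k|c_k|^2$.
\end{lemma}

\begin{lemma}\label{lem:remainder}
Suppose that \eqref{eq:doubling} holds. Then $\E|\Delta_k|^2\to0$, $\sum_{k\le n}q_k=n\bar A^{-1}+O(1)$, $s_n\ge c\sqrt n$ for large $n$, and
\[
\E|S_n+T_n+U_n+U_n'|=o(s_n).
\]
Furthermore, for some $a>0$,
\[
\E|U_n|\le C\sum_{k=1}^nQ_{k,n}(a)\,m_{k-1}(\rho),\qquad
\E|U_n'|\le C+C\sum_{k=1}^nQ_{k,n}(a)\,u_{k-1}(a).
\]
\end{lemma}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $(r_k)$ be a relaxation sequence. Lemma~\ref{lem:relax}(i) gives $a_*=0$. Lemmas~\ref{lem:critical}(ii) and~\ref{lem:transfer} then give \eqref{eq:weights} and \eqref{eq:doubling}. Hence $s_n=O(\sqrt n)$, and by Lemma~\ref{lem:sums},
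\begin{equation}\label{eq:TW}
\E|T_n-W_n|^2=o(n),\qquad W_n=\sum_{k=1}^n\bar A^{-1}\delta(X_k).
\end{equation}
We have $U_n=0$ for independent data. Under \eqref{eq:M}, Lemmas~\ref{lem:remainder} and~\ref{lem:relax}(i) give $\E|U_n|=o(\sqrt n)$. Likewise $U_n'=0$ for linear problems, and $\E|U_n'|=o(\sqrt n)$ under \eqref{eq:N}. In all four cases, Lemma~\ref{lem:remainder} now yields \eqref{eq:linear}. The central limit theorem holds for every centered function in $L^2(\pi)$ of a uniformly ergodic chain, from any initial distribution; see \citet{Jones}. Thus $W_n/\sqrt n\Rightarrow N(0,\Sigma)$, and \eqref{eq:clt} follows.

\emph{Necessity of $a_*=0$.} The Gaussian problems of Theorem~\ref{thm:weights} belong to all four classes. For them,
\[
n\bar\theta_n=\sum_{k=1}^nq_{k,n}(a)(a+X_k).
\]
Convergence of normal laws implies convergence of their means and variances. Efficiency therefore gives $\sum_kaq_{k,n}(a)=n+o(\sqrt n)$ and $\sum_ka^2q_{k,n}(a)^2=n+o(n)$. Expanding the square,
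\begin{equation}\label{eq:gauss}
\sum_{k=1}^n\big(aq_{k,n}(a)-1\big)^2=o(n).
\end{equation}
Since $a>0$ is arbitrary, Lemma~\ref{lem:critical}(i) gives $a_*=0$. In the rest of the proof we may thus use \eqref{eq:doubling}, \eqref{eq:TW} and $s_n=O(\sqrt n)$ for every problem. By Lemma~\ref{lem:kernel}, we also have $|q_{k,n}(\bar A)|+Q_{k,n}(a)\le Ck$ uniformly in $n$.

\emph{Necessity of the Markov condition.} Suppose that the schedule is efficient for all scalar linear problems. Fix $a>0$ and $\varrho\in(0,1)$. Let $S=\{-1,1\}$, let the chain keep its state with probability $(1+\varrho)/2$, and take
\[
F(\theta,x)=(a-x)\theta-x .
\]
Then $\theta^*=0$, $\bar A=a$ and $g(z,x)=-xz$. Consequently $w_k(z,x)=-\tilde q_kxz$, where $\tilde q_k=\sum_{j=k+1}^n\varrho^{j-k}q_j$. Since $X_k^2=1$,
\[
-U_n=\sum_{k=1}^n\tilde q_kX_k(\Delta_k-\Delta_{k-1})
=\sum_{k=1}^n\ep_k\tilde q_k\{1+(1-aX_k)\Delta_{k-1}\}.
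\]
Choose $k_0$ such that $q_k\ge Q_{k,n}(2a)\ge0$ for $k\ge k_0$, and put $B_n=\sum_{k=k_0}^n\ep_k\tilde q_k\ge0$. For fixed $k$, the number $\tilde q_k$ is bounded in $n$. Since $\E|\Delta_k|\to0$, it follows that $\E|U_n+B_n|\le C_\eta+\eta B_n$ for every $\eta>0$. By Lemma~\ref{lem:remainder} and \eqref{eq:TW},
\[
S_n=-W_n+B_n+o_{\Pp}(\sqrt n+B_n).
\]
Both $S_n/\sqrt n$ and $-W_n/\sqrt n$ converge to $N(0,\Sigma)$. Hence $B_n/\sqrt n$ has no subsequential limit in $(0,\infty]$, and
\begin{equation}\label{eq:Mdirect}
\varrho\sum_{j=1}^nQ_{j,n}(2a)\,m_{j-1}(\varrho)
=\sum_{k=1}^n\ep_k\sum_{j=k+1}^n\varrho^{j-k}Q_{j,n}(2a)\le C+B_n=o(\sqrt n).
\end{equation}

\emph{Necessity of the nonlinear condition.} Suppose that the schedule is efficient for all scalar problems with independent data. Take independent standard normal data, $\theta_0=0$, and
\[
F(\theta,x)=a\theta-\frac a2\varphi(\theta)-x,\qquad \varphi(\theta)=\sqrt{1+\theta^2}-1 .
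\]
A perturbation of one sign was also used for lower bounds by \citet{BNS}. Here $\theta^*=0$, $\bar A=a$ and $a/2\le f'\le3a/2$. Choose $k_0$ such that $1-3a\ep_l/2\ge e^{-2a\ep_l}$ for $l\ge k_0$. Then $q_k\ge Q_{k,n}(2a)$ for $k\ge k_0$. By \eqref{eq:decomp},
\[
\frac{S_n}{\sqrt n}=Y_n+\frac{aD_n}{2\sqrt n},\qquad D_n=\sum_{k=k_0+1}^nq_k\varphi(\theta_{k-1})\ge0,
\]
where $Y_n=-T_n/\sqrt n+o_\Pp(1)$ has the same limit law as $S_n/\sqrt n$. The nonnegative variable $\arctan(S_n/\sqrt n)-\arctan Y_n$ therefore has mean tending to zero. Since $(Y_n)$ is tight, $D_n/\sqrt n\to0$ in probability.

We now bound $D_n$ from below. For $k_0\le i\le k$,
\[
\frac{\partial\theta_k}{\partial X_i}=\ep_i\prod_{l=i+1}^k\{1-\ep_lf'(\theta_{l-1})\}\ge v_i:=\ep_ie^{-2a(\tau_k-\tau_i)} .
\]
Put $v_i=0$ for $i<k_0$ and $\sigma_k^2=\sum_{i\le k}v_i^2$. If $\sigma_k>0$, the derivative of $\theta_k$ in the unit direction $v/\sigma_k$ is at least $\sigma_k$. Conditioning on the orthogonal components of the Gaussian vector $(X_1,\dots,X_k)$ gives
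\[
\Pp(|\theta_k|<\sigma_k/2)\le(2\pi)^{-1/2}<1/2 .
\]
This is trivially true if $\sigma_k=0$. The $\sigma_k$ are bounded, so $\varphi(\sigma_k/2)\ge c\sigma_k^2$ and
\[
D_n\ge c\sum_{k=k_0+1}^nq_k\sigma_{k-1}^2\one\{|\theta_{k-1}|\ge\sigma_{k-1}/2\}.
\]
The last sum is at most $b_n=\sum_{k>k_0}q_k\sigma_{k-1}^2$ and has mean at least $b_n/2$. It is thus at least $b_n/4$ with probability at least $1/3$. Hence $b_n=o(\sqrt n)$. By \eqref{eq:poly}, $u_{k-1}(4a)\le\sigma_{k-1}^2+Ck^{-3}$ for $k>k_0$. Therefore
\begin{equation}\label{eq:Ndirect}
\sum_{k=1}^nQ_{k,n}(4a)\,u_{k-1}(4a)\le C+b_n=o(\sqrt n).
\end{equation}

\emph{Conclusion.} The parameters in \eqref{eq:Mdirect} and \eqref{eq:Ndirect} are arbitrary. Both $Q_{k,n}(a)$ and $u_k(a)$ decrease in $a$, and $m_k(\varrho)$ increases in $\varrho$. Apply Lemma~\ref{lem:relax}(ii) with the following families, where $p=2,3,\dots$. In case (i) take $\mathcal Y$ empty. In case (ii) take the sequences $m_{k-1}(1-1/p)$, in case (iii) the sequences $u_{k-1}(1/p)$, and in case (iv) both. This gives the required relaxation sequence.
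\end{proof}

\subsection{Proofs of Theorems~\ref{thm:single} and~\ref{thm:weights}}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Since $\ep_k=o(k^{-1/2})$, we have $m_k(\rho)=o(k^{-1/2})$. Lemma~\ref{lem:kernel}(iii) gives $u_k(a)=o(k^{-1/2})$. For any $y_k=o(k^{-1/2})$, the same lemma gives
\[
\sum_{k=1}^nQ_{k,n}(a)y_k=\sum_{j=1}^n\sum_{k=1}^j\ep_ky_ke^{-a(\tau_j-\tau_k)}=o(\sqrt n).
\]
Hence, by Lemma~\ref{lem:remainder},
\begin{equation}\label{eq:ST}
\E|S_n+T_n|=o(s_n).
\end{equation}
Under the hypothesis of (i), Lemma~\ref{lem:critical}(ii) gives \eqref{eq:weights}. Then $s_n=O(\sqrt n)$ and \eqref{eq:TW} holds, which proves (i).

For (ii), couple the chain with a stationary copy so that the two agree after an almost surely finite time. This is possible by Assumption~\ref{ass:chain}. Since $\sup_n|q_{k,n}(\bar A)|<\infty$ for each $k$, evaluating $T_n$ on the copy changes it by $O_\Pp(1)$. From now on $T_n$ and $W_n$ refer to the stationary copy, so that $S_n=-T_n+o_\Pp(s_n)$.

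By Lemma~\ref{lem:sums}, the variables $|T_n|^2/s_n^2$ are uniformly integrable and have means at least $c$. No subsequence of $T_n/s_n$ can therefore tend to zero in probability. As $S_n/\sqrt n$ is tight, $s_n=O(\sqrt n)$. Thus $T_n/\sqrt n\Rightarrow N(0,\Sigma)$, and uniform integrability gives $\E|T_n|^2=n\tr\Sigma+o(n)$.

The covariances of $\delta(X_k)$ decay like $\rho^t$; see \eqref{eq:mixing}. Hence $\E|W_n|^2=n\tr\Sigma+O(1)$, and by Lemma~\ref{lem:remainder},
\[
\E(T_n\cdot W_n)=\tr\Big(\sum_{k=1}^nq_k\Gamma\bar A^{-\top}\Big)+O\Big(\sum_{k=1}^n|q_k|(\rho^k+\rho^{n-k})\Big)=n\tr\Sigma+O(s_n).
\]
It follows that $\E|T_n-W_n|^2=o(n)$. The lower bound in Lemma~\ref{lem:sums} now gives \eqref{eq:weights}. Applying the matrices in \eqref{eq:weights} to an eigenvector, we obtain $\sum_k|\lambda q_{k,n}(\lambda)-1|^2=o(n)$ for each eigenvalue $\lambda$ of $\bar A$. Lemma~\ref{lem:critical}(i) completes the proof.
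\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $a$ and $a'$ be the two values, and put $R_k(a)=\sum_{j=k}^nc_{j,n}\Pi_{k,j}(a)$. Then $n\hat\theta_n=\sum_k\ep_kR_k(a)(a+X_k)$. As in \eqref{eq:gauss},
\[
\sum_{k=1}^n\big(a\ep_kR_k(a)-1\big)^2=o(n),
\]
and the same holds for $a'$. Let $D_k=\{R_k(a)-R_k(a')\}/(1/a-1/a')$. Then $\sum_k(\ep_kD_k-1)^2=o(n)$ and $D_n=0$. Since $R_{k-1}(a)=c_{k-1,n}+(1-a\ep_k)R_k(a)$, the averaging weights cancel in the increments:
\[
(1/a-1/a')(D_{k-1}-D_k)=a'\ep_kR_k(a')-a\ep_kR_k(a).
\]
By Cauchy--Schwarz, $\sum_k|D_k-D_{k-1}|=o(n)$. Apply Lemma~\ref{lem:envelope} with $r_{k,n}=|D_k|$.
\end{proof}

\subsection{Proofs of the corollaries and of Proposition~\ref{prop:example}}

\begin{proof}[Proof of Corollary~\ref{cor:comparable}]
Theorem~\ref{thm:single} applies, so for the equivalence it suffices to show that near regularity implies $a_*=0$. By \eqref{eq:poly} and Lemma~\ref{lem:kernel}(i),
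\[
Q_{k,n}(a)\le C\sum_{j\ge k}\ep_j(j/k)^\alpha e^{-a(\tau_j-\tau_k)}\le C .
\]
The claim follows from Lemma~\ref{lem:transfer} and \eqref{eq:upgrade}.

Now let $\ep_k=k^{-\alpha}\psi(k^\beta)$. The variation of $1/\ep_k$ on $\{1,\dots,n\}$ is $O(n^{\alpha+\beta})$. If $\alpha+\beta<1$, Lemma~\ref{lem:envelope} applies with $r_{k,n}=1/\ep_k$.

Suppose that $\alpha+\beta\ge1$, and let $(\gamma_k)$ be regular. The cycle $J_p=\{k:p\le k^\beta<p+1\}$ has length of order $k^{1-\beta}=O(k^\alpha)$ for $k\in J_p$. By \eqref{eq:regular}, there are numbers $x_p$ such that $k^{-\alpha}/\gamma_k=x_p\{1+o(1)\}+o(1)$ uniformly on $J_p$. The fractional parts of $k^\beta$, $k\in J_p$, become equidistributed, and $\psi$ is Riemann integrable. Therefore
\[
\liminf_{p\to\infty}\frac1{|J_p|}\sum_{k\in J_p}\Big(\frac{\ep_k}{\gamma_k}-1\Big)^2\ge\min_{x\in\R}\int_0^1\{x\psi(t)-1\}^2\,dt>0 .
\]
Thus the schedule is not nearly regular.
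\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
Put $h_k=1/\ep_k$. We first show that \eqref{eq:mono} is equivalent to $a_*=0$. Each of these implies $h_n=o(n)$. For $a_*=0$ this follows from $n\ep_n\ge\tau_{2n}-\tau_n\to\infty$. For \eqref{eq:mono} it follows from $u_{k-1}(a)\ge c\ep_{k-1}$, which is a consequence of Lemma~\ref{lem:kernel}(i). We may thus assume that $h_n=o(n)$, so that Lemma~\ref{lem:transfer} applies with $r=h$.

For $k\le n$ let
\[
x_k(a)=\sum_{j=k+1}^n(h_j-h_{j-1})e^{-a(\tau_j-\tau_k)},\qquad
y_k(a)=\sum_{j=k+1}^n(h_j^2-h_{j-1}^2)e^{-a(\tau_j-\tau_k)} .
\]
Insert $1=\ep_j\{h_k+\sum_{l=k+1}^j(h_l-h_{l-1})\}$ in the $j$th term of $Q_{k,n}(a)$. Lemma~\ref{lem:kernel}(i) gives
\begin{equation}\label{eq:Qx}
Q_{k,n}(a)\le C+C\ep_kx_k(a),\qquad \ep_kx_k(a)\le CQ_{k,\infty}(a),\qquad \sum_{k=1}^n\ep_kx_k(a)\le Ch_n=o(n).
\end{equation}
By \eqref{eq:upgrade} and Lemma~\ref{lem:relax}, $a_*=0$ holds if and only if $\sum_k\ep_k^2x_k(a)^2=o(n)$ for every $a>0$. Expanding the square, and using $h_je^{-a(\tau_j-\tau_k)}\le h_k+x_k(a)$, we get
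\[
x_k(a)^2\le2y_k(a),\qquad y_k(2a)\le2x_k(a)\{h_k+x_k(a)\}.
\]
Also $\sum_k\ep_k^2y_k(a)=\sum_{j=2}^n(h_j^2-h_{j-1}^2)e^{-a\ep_j}u_{j-1}(a)$. Together with the last bound in \eqref{eq:Qx}, this proves the equivalence.

If $a_*=0$ and $\sqrt n\,\ep_n\to0$, Theorem~\ref{thm:single}(i) gives efficiency for all problems. Conversely, efficiency for all problems gives $a_*=0$ and \eqref{eq:M}. Since $m_{k-1}(\varrho)\ge\ep_n$ for $2\le k\le n$, \eqref{eq:R2} and \eqref{eq:M} yield $n\ep_n=o(\sqrt n)$.

Suppose that $\ep_k\le C\ep_{2k}$ and $n\ep_n\to\infty$. Then $\ep_i\le C(k/i)^s\ep_k$ for $i\le k$ and some $s$. By \eqref{eq:poly}, $u_{k-1}(a)\le C\ep_k$, so the sum in \eqref{eq:mono} is $O(h_n)=o(n)$. Finally, if $ck^{-\beta}\le\ep_k\le Ck^{-\alpha}$, then $u_k(a)=O(k^{-\alpha})$ by Lemma~\ref{lem:kernel}(iii). Summing over dyadic blocks bounds the sum in \eqref{eq:mono} by $Cn^{2\beta-\alpha}=o(n)$.
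\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Fix $1/2<\alpha<\sigma<\beta<1$ and $\kappa\ge0$. Let $N_1$ be large, let $N_{p+1}=N_p^2$, and put $\ep_k=k^{-\alpha}$ for $k\le N_1$. For $N=N_p$, let $N'=N+\lfloor\kappa N^\sigma\log N\rfloor$ and
\[
\ep_k=N^{-\sigma}\quad(N<k\le N'),\qquad \ep_k=\min(N^{-\beta},k^{-\alpha})\quad(N'<k\le N^2).
\]
This schedule is nonincreasing and lies between $k^{-\beta}$ and $k^{-\alpha}$.

For $N-N^\alpha\le k\le N$, the indices $N'<j\le N'+N^\beta$ give $Q_{k,2N}(a)\ge cN^{\beta-\alpha-a\kappa}$. These $o(N)$ values of $k$ contribute at least $cN^{2\beta-\alpha-2a\kappa}$ to $\sum_kQ_{k,2N}(a)^2$. The estimate in \eqref{eq:astar} therefore fails whenever $2a\kappa\le2\beta-\alpha-1$. Taking $\kappa=0$ proves the first assertion.

For the second, take $(\alpha,\sigma,\beta)=(0.6,0.75,0.85)$ and $\kappa=1/(20a_0)$. The preceding bound gives $a_*\ge a_0$. Let $a>a_0$, and use the notation of \eqref{eq:Qx}. Except at the jumps $j=N+1$ and $j=N'+1$, we have $h_j-h_{j-1}\le C\ep_jj^{2\alpha-1}$. By \eqref{eq:poly}, these increments contribute at most $C$ to $\ep_kx_k(a)$. A jump at $j$ contributes to $(\ep_kx_k(a))_k$ a vector of squared norm at most $h_j^2u_{j-1}(2a)$. For the two jumps this is at most
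\[
CN^{2\sigma-\alpha}\qquad\text{and}\qquad CN^{2\beta}(N^{-\sigma}+N^{-\alpha-2a\kappa}).
\]
Both bounds are $O(N^{1-\eta})$ for some $\eta>0$. The jumps up to time $n$ thus contribute a vector of norm $o(\sqrt n)$. Lemma~\ref{lem:transfer} with $r=h$, \eqref{eq:Qx} and \eqref{eq:upgrade} give $a_*\le a$.
\end{proof}

\appendix

\section{Proofs of the preliminary lemmas on step sizes}\label{app:det}

\subsection{Proofs of Lemmas~\ref{lem:kernel}--\ref{lem:critical}}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The sums in (i) are Riemann sums of an exponential function with bounded mesh. The bounds follow by comparison with the integrals.

For (ii), choose $a'>a$ such that $B-a'I$ is positive stable. The Lyapunov equation provides an inner product for which $\operatorname{Re}\langle z,Bz\rangle\ge a'\|z\|^2$. In the associated operator norm,
\[
\|I-\ep_lB\|^2\le1-2a'\ep_l+C\ep_l^2\le e^{-2a\ep_l}
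\]
for large $l$. The finitely many other factors affect only the constant. If $0<\lambda<a$, then $1-\lambda\ep_l\ge e^{-a\ep_l}$ for large $l$, which gives the lower bound.

For (iii), \eqref{eq:doubling} gives $a(\tau_{2i}-\tau_i)\ge s\log2$ for large $i$. Iteration proves the first bound in \eqref{eq:poly}, and the choice $s=2$ proves the second. Applying the first bound with $a/2$,
\[
j^s\sum_{i\le j}\ep_i|y_i|e^{-a(\tau_j-\tau_i)}\le C\sum_{i\le j}i^s|y_i|\,\ep_ie^{-a(\tau_j-\tau_i)/2}.
\]
The weights $\ep_ie^{-a(\tau_j-\tau_i)/2}$ have bounded sum, and each tends to zero as $j\to\infty$. The last assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The hypothesis implies $r_n=o(n)$. Put $H_k=B\sum_{j=k}^n\Pi_{k,j}(B)-r_kI$. Then $H_n=B-r_nI$ and
\[
H_{k-1}=(I-\ep_kB)H_k+E_k,\qquad E_k=(1-\ep_kr_k)B+(r_k-r_{k-1})I .
\]
Hence $H_k=\Pi_{k,n}(B)H_n+\sum_{j=k+1}^n\Pi_{k,j-1}(B)E_j$. Parts (i) and (ii) of Lemma~\ref{lem:kernel} give
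\[
\sum_{k=1}^n\ep_k|H_k|\le C|H_n|+C\sum_{j=2}^n|E_j|=o(n).
\]
Since $Bq_{k,n}(B)-I=\ep_kH_k+(\ep_kr_k-1)I$, the first estimate follows. For the second, repeat the argument with $B=a$ and with $e^{-a\ep_k}$ in place of $1-a\ep_k$. This adds $O(\ep_k^2r_k)$ to $E_k$, and these terms sum to $o(n)$.

Finally, the second estimate with $a=1$ gives
\[
n+o(n)=\sum_{k=n+1}^{2n}Q_{k,2n}(1)=\sum_{j=n+1}^{2n}\sum_{k=n+1}^j\ep_ke^{-(\tau_j-\tau_k)}
\le\{1+o(1)\}\,n\,\big(1-e^{-(\tau_{2n}-\tau_n)}\big).
\]
This proves \eqref{eq:doubling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
The hypothesis implies $\max_kr_{k,n}=o(n)$. On the block $I_p=\{2^p,\dots,2^{p+1}\}$, put $r_k=r_{k,2^{p+1}}$ at interior points and $r_k=0$ at both endpoints. Then $\sum_{k\le n}(\ep_kr_k-1)^2=o(n)$. The variation of $r$ on $I_p$ is at most $\eta_p^22^p$ for some positive numbers $\eta_p\to0$. Define
\[
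\tilde r_k=\min_{j\in I_p}\{r_j+\eta_p|k-j|\},\qquad k\in I_p .
\]
Then $0\le\tilde r_k\le r_k$, so the definitions agree at the endpoints. On $I_p$ the increments of $\tilde r$ are at most $\eta_p$ in absolute value.

If $\tilde r_k<r_k$, then $k$ is an endpoint of an interval $J\subset[2^p,2^{p+1}]$ with integer endpoints on which the variation of $r$ exceeds $\eta_p$ times the length of $J$. Choose a minimal subfamily of these intervals with the same union. No point lies in more than two of its members, so their total length is at most $2\eta_p2^p$. They contain at most $4\eta_p2^p$ integers. Thus $\{k:\tilde r_k\ne r_k\}$ has density zero. Since
\[
(\ep_k\tilde r_k-1)^2\le(\ep_kr_k-1)^2+\one\{\tilde r_k\ne r_k\},
\]
we get $\sum_{k\le n}(\ep_k\tilde r_k-1)^2=o(n)$. Let $\ell_k>0$ increase to infinity so slowly that $\ell_k-\ell_{k-1}\to0$ and $\ep_k\ell_k\to0$. Then $\gamma_k=1/(\tilde r_k+\ell_k)$ has the required properties.
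\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
(i) The numbers $G_k=\lambda\sum_{j=k}^n\Pi_{k,j}(\lambda)$ satisfy
\[
\ep_kG_k=\lambda q_{k,n}(\lambda),\qquad G_n=\lambda,\qquad G_{k-1}-G_k=\lambda(1-\ep_kG_k).
\]
By Cauchy--Schwarz, Lemma~\ref{lem:envelope} applies to $r_{k,n}=|G_k|$. The schedule is thus nearly regular, and Lemma~\ref{lem:transfer} applies. If $\lambda$ is real and $a>\lambda$, Lemma~\ref{lem:kernel} gives $Q_{k,n}(a)\le C+|q_{k,n}(\lambda)|$. By \eqref{eq:upgrade}, $a_*\le a$.

(ii) Let $a>a_*$, and choose $a'<a$ for which the estimate in \eqref{eq:astar} holds. The array $r_{k,n}=a'\sum_{j=k}^ne^{-a'(\tau_j-\tau_k)}$ satisfies $\ep_kr_{k,n}=a'Q_{k,n}(a')$, $r_{n,n}=a'$ and
\[
r_{k-1,n}-r_{k,n}=a'(1-\ep_kr_{k,n})+O(\ep_k^2r_{k,n}).
\]
Lemma~\ref{lem:envelope} again gives near regularity. Since $Q_{k,n}(a)\le Q_{k,n}(a')$, Lemma~\ref{lem:transfer} and \eqref{eq:upgrade} give the estimate in \eqref{eq:astar} for $a$. If $a$ is also smaller than the real parts of the eigenvalues of $\bar A$, then $|q_k|\le CQ_{k,n}(a)$, and \eqref{eq:weights} follows in the same way.
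\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}

\begin{proof}
(i) Apply \eqref{eq:R1} with $a/2$. For large $k$,
\[
r_{k-1}\ge c+(1-a\ep_k/2)r_k\ge c+e^{-a\ep_k}r_k .
\]
Iteration gives $r_k\ge c\sum_{j\ge k}e^{-a(\tau_j-\tau_k)}$ for large $k$, and hence for all $k$ after reducing $c$. This proves the bound on $Q_{k,\infty}(a)$.

By \eqref{eq:R1}, $(r_k-r_{k-1})_+\le a\ep_kr_k$ for large $k$. Since $a$ is arbitrary and $\sum_{k\le n}\ep_kr_k\sim n$, the upward variation of $r$ on $\{1,\dots,n\}$ is $o(n)$. The downward variation exceeds it by at most $r_1$, because $r$ is positive. Thus Lemma~\ref{lem:transfer} applies, and \eqref{eq:R2} and \eqref{eq:upgrade} give $a_*=0$.

(ii) We first remove the horizon. We then construct a sequence for each fixed $a$, and finally join these sequences.

\emph{Step 1.} Condition \eqref{eq:doubling} holds by Lemmas~\ref{lem:critical}(ii) and~\ref{lem:transfer}. Split the range $j>2n$ into the blocks $2^ln<j\le2^{l+1}n$. For $k\le n$, \eqref{eq:poly} gives
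\[
Q_{k,\infty}(a)-Q_{k,2n}(a)
\le\sum_{l\ge1}e^{-a(\tau_{2^ln}-\tau_n)/2}\,Q_{k,2^{l+1}n}(a/2)
\le\eta_n\sum_{l\ge1}2^{-l}Q_{k,2^{l+1}n}(a/2),
\]
where $\eta_n=Ce^{-a(\tau_{2n}-\tau_n)/4}\to0$. We have $\sum_{k\le N}Q_{k,N}(a/2)^2\le CN$. By Minkowski's inequality,
\begin{equation}\label{eq:tail}
\sum_{k=1}^n\{Q_{k,\infty}(a)-Q_{k,2n}(a)\}^2=o(n).
\end{equation}
The same pointwise bound can be summed against any $y\in\mathcal Y$. For every $a>0$ we obtain
\begin{equation}\label{eq:infinite}
\sum_{k=1}^n\big(aQ_{k,\infty}(a)-1\big)^2=o(n),\qquad \sum_{k=1}^nQ_{k,\infty}(a)y_k=o(\sqrt n).
\end{equation}

\emph{Step 2.} Fix $a>0$. By \eqref{eq:infinite}, the set $E=\{k:aQ_{k,\infty}(a)<1/2\}$ has density zero. Define
\[
R_k(a)=\sum_{j\ge k}\{a+\one_E(j+1)\}\,e^{-a(\tau_j-\tau_k)} .
\]
This is finite by \eqref{eq:poly}, and $aQ_{k,\infty}(a)\le\ep_kR_k(a)\le(1+a)Q_{k,\infty}(a)$. By Lemma~\ref{lem:kernel}(i) and \eqref{eq:tail},
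\[
\sum_{k=1}^n\{\ep_kR_k(a)-aQ_{k,\infty}(a)\}\le C\,|E\cap[1,2n+1]|+o(n)=o(n).
\]
Together with \eqref{eq:infinite} and \eqref{eq:upgrade}, this gives
\begin{equation}\label{eq:Ra}
\sum_{k=1}^n\big(\ep_kR_k(a)-1\big)^2=o(n),\qquad \sum_{k=1}^n\ep_kR_k(a)y_k=o(\sqrt n).
\end{equation}
Also $R_{k-1}(a)=a+\one_E(k)+e^{-a\ep_k}R_k(a)$, and $\ep_kR_k(a)<1/2$ implies $k\in E$. For each integer $p\ge1$, the sequence $r_k^{(p)}=(1+1/p)R_k(1/p)$ therefore satisfies
\begin{equation}\label{eq:drift}
r^{(p)}_{k-1}-r^{(p)}_k+p^{-1}\ep_kr^{(p)}_k\ge\one\{\ep_kr^{(p)}_k<1/2\}.
\end{equation}

\emph{Step 3.} Enumerate $\mathcal Y$ and put $N_1=0$. For $p\ge2$ choose $N_p>4N_{p-1}$ with two properties. First, for all $n\ge N_p$ and the first $p$ members of $\mathcal Y$,
\[
\sum_{k=1}^n\big(\ep_kr_k^{(p)}-1\big)^2\le\frac{2n}{p^2},\qquad \sum_{k=1}^n\ep_kr_k^{(p)}y_k\le\frac{\sqrt n}p .
\]
Second, $r^{(p)}_{N_p}\le r^{(p-1)}_{N_p}$. Both can be arranged by \eqref{eq:Ra}. For the second, note that along a set of density one, $\ep_kr_k^{(p)}\to1+1/p$ and $\ep_kr_k^{(p-1)}\to1+1/(p-1)$.

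Put $r_k=r_k^{(p)}$ for $N_p<k\le N_{p+1}$. By the second property, $r$ satisfies \eqref{eq:drift} throughout this block when $p\ge2$, including at its first index. If $2/p\le a$, then on the block
\[
r_{k-1}-r_k+a\ep_kr_k\ge\one\{\ep_kr_k<1/2\}+\frac a2\ep_kr_k\ge\min(1,a/4).
\]
This is \eqref{eq:R1}. For $N_p<n\le N_{p+1}$, the first property gives
\[
\sum_{k=1}^n(\ep_kr_k-1)^2\le C+\sum_{l=2}^{p-1}\frac{2N_{l+1}}{l^2}+\frac{2n}{p^2}=o(n),
\]
because $N_{l+1}\le4^{-(p-l-1)}n$. This is \eqref{eq:R2}. In the same way, for each $y\in\mathcal Y$,
\[
\sum_{k=1}^n\ep_kr_ky_k\le C_y+\sum_{l=2}^{p-1}\frac{\sqrt{N_{l+1}}}l+\frac{\sqrt n}p=o(\sqrt n).\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem:sums} and~\ref{lem:remainder}}\label{app:prob}

If $h$ is centered under $\pi$ and $P|h|$ is bounded, Assumption~\ref{ass:chain} applied to $Ph$ gives
\begin{equation}\label{eq:mixing}
\sup_x|P^th(x)|\le C\rho^t\sup_xP|h|(x),\qquad t\ge1 .
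\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Let $v_k=\sum_{j=k+1}^nc_jP^{j-k}\delta$ and $\bar c_k=\sum_{j=k}^n\rho^{j-k}|c_j|$. Then
\[
\sum_{k=1}^nc_k\delta(X_k)=v_0(X_0)+\sum_{k=1}^n\{c_k\delta(X_k)+v_k(X_k)-v_{k-1}(X_{k-1})\}.
\]
By \eqref{eq:mixing}, $|v_0|\le C\bar c_1$, and the $k$th summand is a martingale difference with $L^2$ norm at most $C\bar c_k$. Young's convolution inequality gives $\sum_k\bar c_k^2\le C\sum_k|c_k|^2$. This proves the upper bound.

Let $\nu=\pi$ and $\sum_k|c_k|^2\le1$. Given $\eta>0$, write $\delta=\delta_1+\delta_2$, where both parts are centered, $\delta_1$ is bounded and $\int|\delta_2|^2d\pi\le\eta$. The same decomposition and Burkholder's inequality give $\E|\sum_kc_k\delta_1(X_k)|^4\le C_\eta$. The stationary chain is $\phi$-mixing with $\phi(t)\le C\rho^t$, so correlations at lag $t$ are at most $2\phi(t)^{1/2}$ \citep{Ibr}. Hence $\E|\sum_kc_k\delta_2(X_k)|^2\le C\eta$. Uniform integrability follows.

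Finally, with $\hat c(\omega)=\sum_kc_ke^{\mathrm ik\omega}$,
\[
\E\Big|\sum_kc_k\delta(X_k)\Big|^2=\frac1{2\pi}\int_0^{2\pi}\tr\{\hat c(\omega)\Gamma(\omega)\hat c(\omega)^*\}\,d\omega .
\]
For a nondegenerate problem, continuity gives $\Gamma(\omega)\succeq cI$. Parseval's identity gives the lower bound.
\end{proof}

For Lemma~\ref{lem:remainder} we need a moment bound that holds for every schedule.

\begin{lemma}\label{lem:moment}
For every problem and every schedule there is $a>0$ such that
\[
\E|\Delta_N|^2\le C\{e^{-a\tau_N}+u_N(a)\},\qquad N\ge0 .
\]
\end{lemma}

\begin{proof}
Each $\Delta_k$ is square integrable by Assumption~\ref{ass:F}(i). Fix $N$, let $G(z,x)=F(\theta^*+z,x)-f(\theta^*+z)$, and put
\[
v_k(z,x)=\sum_{j=k+1}^N\ep_jP^{j-k}G(z,\cdot)(x),\qquad \bar\ep_k=\sum_{j=k}^N\rho^{j-k}\ep_j,\qquad Z_k=\Delta_k-v_k(\Delta_k,X_k).
\]
Then $Z_N=\Delta_N$ and $\ep_k\le\bar\ep_k$. Also $\bar\ep_k\to0$ as $k\to\infty$, uniformly in $N$. By \eqref{eq:mixing}, both $v_{k-1}$ and $v_k$ are bounded by $C\bar\ep_k(1+|z|)$ and are $C\bar\ep_k$-Lipschitz in $z$. The recursion becomes
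\[
Z_k-Z_{k-1}=-\ep_kf(\theta_{k-1})-M_k-\{v_k(\Delta_k,X_k)-v_k(\Delta_{k-1},X_k)\},
\]
where
\[
M_k=\ep_kG(\Delta_{k-1},X_k)+v_k(\Delta_{k-1},X_k)-v_{k-1}(\Delta_{k-1},X_{k-1})
\]
is a martingale difference.

Take $k>k_0$, where $k_0$ is large and independent of $N$. Then $1+|\Delta_{k-1}|\le2(1+|Z_{k-1}|)$, and the term in braces is at most $C\bar\ep_k^{\,2}L(X_k)(1+|Z_{k-1}|)$. Replacing $\ep_kf(\theta_{k-1})$ by $\ep_kf(\theta^*+Z_{k-1})$ costs at most $C\bar\ep_k^{\,2}(1+|Z_{k-1}|)$. Moreover,
\[
\E\big(|Z_k-Z_{k-1}|^2\mid\mathcal F_{k-1}\big)\le C\bar\ep_k^{\,2}(1+|Z_{k-1}|^2).
\]
Since $\nabla V$ is Lipschitz and $\nabla V(0)=0$, Taylor's formula and Assumption~\ref{ass:F}(iii) give
\[
\E V(Z_k)\le\exp\big(-2a\ep_k+C_1\bar\ep_k^{\,2}\big)\,\E V(Z_{k-1})+C_1\bar\ep_k^{\,2}
\]
for some $a,C_1>0$. By Young's inequality, $\sum_{k=i+1}^N\bar\ep_k^{\,2}\le C\sum_{k=i+1}^N\ep_k^2$. After enlarging $k_0$, we therefore have $C_1\sum_{k=i+1}^N\bar\ep_k^{\,2}\le a(\tau_N-\tau_i)$ for all $i\ge k_0$. Iterating from $k_0$, where $\E V(Z_{k_0})$ is bounded uniformly in $N$, gives
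\[
\E V(Z_N)\le Ce^{-a\tau_N}+C\sum_{i=1}^N\bar\ep_i^{\,2}e^{-a(\tau_N-\tau_i)} .
\]
Now $\bar\ep_i^{\,2}\le C\sum_{j=i}^N\rho^{j-i}\ep_j^2$, and $\tau_i\le\tau_j$ for $i\le j$. The last sum is thus at most $Cu_N(a)$. The cases $N\le k_0$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
Choose $a>0$ so small that Lemma~\ref{lem:moment} holds and Lemma~\ref{lem:kernel}(ii) applies to $\bar A$. Lemma~\ref{lem:kernel}(iii) gives $u_k(a)\to0$ and $e^{-a\tau_{k-1}}\le Ck^{-3}$. Hence $\E|\Delta_k|^2\to0$ and $\sum_j|\Pi_{0,j}(\bar A)|<\infty$. The same lemma gives $|q_k|\le CQ_{k,n}(a)\le Ck$.

Since $\ep_k\bar A\,\Pi_{k,j}(\bar A)=\Pi_{k,j}(\bar A)-\Pi_{k-1,j}(\bar A)$,
\[
\bar A\sum_{k=1}^nq_k=\sum_{j=1}^n\{I-\Pi_{0,j}(\bar A)\}=nI+O(1).
\]
By Cauchy--Schwarz, $s_n\ge c\sqrt n$ for large $n$.

Let $\bar q_k=\sum_{j=k}^n\rho^{j-k}|q_j|$. Then $\bar q_k\le Ck$ and $\sum_k\bar q_k^{\,2}\le Cs_n^2$. The function $g(\cdot,x)$ vanishes at zero and has Lipschitz constant at most $L(x)+C$. By \eqref{eq:mixing}, $|w_0(\Delta_0,X_0)|\le C$, and for every $\eta>0$,
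\[
\E\Big|\sum_{k=1}^n\xi_k\Big|^2\le C\sum_{k=1}^n\bar q_k^{\,2}\,\E|\Delta_{k-1}|^2\le C_\eta+\eta s_n^2 .
\]
Substitution in \eqref{eq:decomp} and \eqref{eq:corrector} gives $\E|S_n+T_n+U_n+U_n'|=o(s_n)$.

Next, $\E|\Delta_k-\Delta_{k-1}|\le C\ep_k$. By \eqref{eq:mixing},
\[
\E|U_n|\le C\sum_{k=1}^n\ep_k\sum_{j=k+1}^n\rho^{j-k}|q_j|\le C\sum_{j=1}^nQ_{j,n}(a)\,m_{j-1}(\rho).
\]
Finally, Assumption~\ref{ass:F}(ii) and Lemma~\ref{lem:moment} give
\[
\E|U_n'|\le C\sum_{k=1}^nQ_{k,n}(a)\{k^{-3}+u_{k-1}(a)\}\le C+C\sum_{k=1}^nQ_{k,n}(a)\,u_{k-1}(a).\qedhere
\]
\end{proof}

\end{document}
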